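\documentclass{article}

\usepackage[numbers]{natbib}
\usepackage{amssymb, amsmath, amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Winner-Takes-All Equilibria in the Hotelling-Downs Model with Limited Attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the Hotelling-Downs model with limited attraction, in which finitely many agents place intervals of given widths over a density of clients, and each client is shared equally by the agents who cover it. Under winner utility, the agents with the largest support split a unit prize.

Shen and Wang showed that this game has a pure Nash equilibrium when all widths are equal and either there are at most three agents or the width is at least half of the space. We give a short proof that needs none of these restrictions. The winners are exactly the agents whose removal leaves the smallest Rosenthal potential. Any profile that maximizes this smallest value, and has the fewest winners among such profiles, is an equilibrium.
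\end{abstract}

\section{Introduction}

The model of Hotelling~\cite{hotelling} and Downs~\cite{downs} describes shops that compete for customers, or candidates who compete for voters, by taking positions on a line. Every client goes to the nearest agent. Two agents settle at the median, but Eaton and Lipsey~\cite{eaton} show that three agents may have no stable positions at all.

Feldman, Fiat and Obraztsova~\cite{feldman} introduce a variant in which an agent reaches only the clients in an interval around its position, and a client chooses uniformly among the agents that reach it. An agent may care about the mass of clients it gets (\emph{support utility}), or only about finishing first (\emph{winner utility}). They obtain equilibria for uniformly distributed clients. Later variants give the clients random tolerance ranges. Ben-Porat and Tennenholtz~\cite{benporat} keep the equal sharing and identify the payoffs with Shapley values, while Cohen and Peleg~\cite{cohen} send each client to the nearest acceptable agent.

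The work closest to ours is that of Shen and Wang~\cite{shen}, who allow an arbitrary density of clients. For support utility, they obtain a pure equilibrium by maximizing a potential of Rosenthal's type~\cite{rosenthal}. Winner utility is discontinuous, and they show that it need not admit an ordinal potential. They therefore construct equilibria directly, assuming a common width $w$. Their construction for three agents has five cases, which split further according to who wins and how the intervals overlap. A second construction handles any number of agents when $w=1/2$, and a rescaling extends it to $w>1/2$. Most of the verification of this second construction is omitted in the arXiv version.

Our purpose is to replace these constructions by one extremal argument.

\subsection{Results and contributions}
\begin{itemize}
\item We prove that a pure Nash equilibrium exists under winner utility for every client density, every finite number of agents and all widths, equal or not (Theorem~\ref{thm:winner}). This contains the existence statements of \cite[Theorems 3--5 and Lemma 2]{shen}. We know of no other proof of those statements for arbitrary densities, and of no earlier proof of the general case.

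\item The proof uses one identity and the fact that a continuous function on a compact set has a maximum. It never examines how the intervals overlap, so it applies equally to balls with centers in compact subsets of $\mathbb{R}^d$ (Corollary~\ref{cor:dim}).
\end{itemize}

The ingredients are classical. The potential is Rosenthal's, in the integral form used in~\cite{shen}. The identity says that an agent's support is its marginal contribution to this potential. It is an instance of Hart and Mas-Colell's description of the Shapley value~\cite{hart}; see also~\cite{ui,benporat}. Optimizing an extreme value, and then the number of agents who attain it, is a familiar device in load balancing and bottleneck games; see, for example,~\cite{harks}. Our contribution is to apply this device to the potentials of the $n$ profiles obtained by deleting one agent. None of the cited results is needed to check the proofs.

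Section~\ref{sect:model} fixes the model. Section~\ref{sect:support} proves the identity and, for completeness, derives the known result on support utility. Section~\ref{sect:winner} proves the main theorem. We do not revisit the bounds of~\cite{shen} on fairness and efficiency.

\section{Hotelling-Downs model with limited attraction}
\label{sect:model}

Clients are spread over $[0,1]$ with an integrable density $f\ge 0$. The agents form a set $N=\{1,\dots,n\}$ with $n\geq 1$. Agent $i$ has a width $w_i\in(0,1]$, picks a location $x_i\in L_i=[\frac{w_i}{2},1-\frac{w_i}{2}]$, and covers the interval $R_i=[x_i-\frac{w_i}{2},x_i+\frac{w_i}{2}]$. The profiles $\vec{x}=(x_1,\dots,x_n)$ range over the nonempty compact set $L=L_1\times\dots\times L_n$. Deleting agent $i$ from $\vec{x}$ leaves the profile $\vec{x}_{-i}$.

The congestion at a point $y$, with and without agent $i$, is
\[
c(y,\vec{x})=\#\{j\in N: y\in R_j\},\qquad
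c(y,\vec{x}_{-i})=\#\{j\in N\setminus\{i\}: y\in R_j\}.
\]
The \emph{support} of agent $i$ and the set of \emph{winners} are
\[
s_i(\vec{x})=\int_{R_i}\frac{f(y)}{c(y,\vec{x})}\,\mathrm{d}y,\qquad
W(\vec{x})=\Big\{i\in N: s_i(\vec{x})=\max_{j\in N}s_j(\vec{x})\Big\}.
\]

\begin{definition}[Utilities]
Under support utility, agent $i$ receives $u_i(\vec{x})=s_i(\vec{x})$. Under winner utility, it receives $u_i(\vec{x})=1/|W(\vec{x})|$ if $i\in W(\vec{x})$, and $u_i(\vec{x})=0$ otherwise.
\end{definition}

\begin{definition}[Nash equilibrium]
A profile $\vec{x}\in L$ is a pure Nash equilibrium if $u_i(x_i',\vec{x}_{-i})\le u_i(\vec{x})$ for all $i\in N$ and $x_i'\in L_i$.
\end{definition}

\section{Existence of Nash equilibrium under support utility}
\label{sect:support}

Write $H(k)=1+\frac12+\dots+\frac1k$, with $H(0)=0$. The potentials with and without agent $i$ are
\[
\Phi(\vec{x})=\int_0^1 H\big(c(y,\vec{x})\big)f(y)\,\mathrm{d}y,\qquad
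\Phi(\vec{x}_{-i})=\int_0^1 H\big(c(y,\vec{x}_{-i})\big)f(y)\,\mathrm{d}y.
\]

\begin{lemma}\label{lem:marginal}
For each agent $i$, both $\Phi(\vec{x})$ and $\Phi(\vec{x}_{-i})$ are continuous functions of $\vec{x}\in L$, and
\begin{equation}\label{eq:marginal}
s_i(\vec{x})=\Phi(\vec{x})-\Phi(\vec{x}_{-i}).
\end{equation}
\end{lemma}

\begin{proof}
Deleting agent $i$ lowers the congestion by one on $R_i$ and leaves it unchanged elsewhere. So $H(c(y,\vec{x}))-H(c(y,\vec{x}_{-i}))$ equals $1/c(y,\vec{x})$ on $R_i$ and $0$ elsewhere. Integrating against $f$ gives~\eqref{eq:marginal}.

Suppose that a sequence of profiles converges to $\vec{x}$. Unless $y$ is a boundary point of one of the intervals of $\vec{x}$, the congestions at $y$ eventually equal those at $\vec{x}$. The boundary points form a null set, and the integrands are at most $H(n)f$. Continuity follows by dominated convergence.
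\end{proof}

The next theorem and its argument are those of Shen and Wang. It is not used in Section~\ref{sect:winner}.

\begin{theorem}[\cite{shen}]\label{thm:support}
Under support utility, the game has a pure Nash equilibrium.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:marginal}, some $\vec{x}$ maximizes $\Phi$ on $L$. A move by agent $i$ cannot raise the first term on the right of~\eqref{eq:marginal}, and does not change the second.
\end{proof}

\section{Existence of Nash equilibrium under winner utility}
\label{sect:winner}

The term $\Phi(\vec{x})$ in~\eqref{eq:marginal} is common to all agents, so it has no effect on who wins. The ranking is decided by the numbers $\Phi(\vec{x}_{-i})$, and no agent can change its own number by moving. This is all that we need.

\begin{theorem}\label{thm:winner}
For every density $f$, every $n\ge1$ and all widths $w_1,\dots,w_n\in(0,1]$, the game with winner utility has a pure Nash equilibrium.
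\end{theorem}

\begin{proof}
Define
\[
\Psi(\vec{x})=\min_{j\in N}\Phi(\vec{x}_{-j}).
\]
By~\eqref{eq:marginal}, the agents with the largest support are those who attain this minimum. Thus, for every profile $\vec{x}$ and every agent $i$,
\begin{equation}\label{eq:winner}
\Psi(\vec{x})\le\Phi(\vec{x}_{-i}),\quad\text{with equality if and only if } i\in W(\vec{x}).
\end{equation}
By Lemma~\ref{lem:marginal}, $\Psi$ is continuous, so it attains a maximum on $L$. Among its maximizers, let $\vec{x}$ be one with the fewest winners.

Consider a deviation $\vec{x}'=(x_i',\vec{x}_{-i})$. If $i\notin W(\vec{x}')$, then $u_i(\vec{x}')=0\le u_i(\vec{x})$. If $i\in W(\vec{x}')$, then~\eqref{eq:winner} and the maximality of $\Psi(\vec{x})$ give
\[
\Psi(\vec{x})\le\Phi(\vec{x}_{-i})=\Phi(\vec{x}'_{-i})=\Psi(\vec{x}')\le\Psi(\vec{x}).
\]
Both inequalities are therefore equalities. The first shows that $i\in W(\vec{x})$. The second shows that $\vec{x}'$ also maximizes $\Psi$, so $|W(\vec{x}')|\ge|W(\vec{x})|$. Hence
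\[
u_i(\vec{x}')=\frac{1}{|W(\vec{x}')|}\le\frac{1}{|W(\vec{x})|}=u_i(\vec{x}).\qedhere
\]
\end{proof}

The same reasoning shows that every profitable deviation, from any profile, increases the pair $(\Psi,-|W|)$ in lexicographic order. This pair is thus a lexicographic version of a generalized ordinal potential in the sense of Monderer and Shapley~\cite{monderer}. There is no conflict with \cite[Theorem 2]{shen}. That theorem rules out an ordinal potential, which would have to increase \emph{only} under profitable deviations.

The following example shows why we ask for the fewest winners.

\medskip
\noindent{\bf Example.} Take $f=1$ and three agents with widths $\frac12,\frac12,\frac14$. The potential of two agents is the sum of their widths minus half the length of their overlap. Hence $\Phi(\vec{x}_{-1})$ and $\Phi(\vec{x}_{-2})$ never exceed $\frac34$. Both $(\frac14,\frac14,\frac78)$ and $(\frac14,\frac12,\frac78)$ have $\Psi=\frac34$, so both maximize $\Psi$. Their supports are $(\frac14,\frac14,\frac14)$ and $(\frac38,\frac38,\frac14)$. The first profile is not an equilibrium, since agent 2 raises its utility from $\frac13$ to $\frac12$ by moving to the second. By~\eqref{eq:winner}, agents 1 and 2 win at every maximizer of $\Psi$. So the second profile has the fewest winners among the maximizers, and is an equilibrium.
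\medskip

\begin{corollary}\label{cor:dim}
Let the clients have an integrable density $f\geq0$ on $\mathbb{R}^d$. Suppose that each of finitely many agents picks a point $x_i$ in a nonempty compact set $L_i\subset\mathbb{R}^d$ and covers the closed Euclidean ball of diameter $w_i>0$ centered at $x_i$. Then a pure Nash equilibrium exists under each of the two utilities.
\end{corollary}

\begin{proof}
The boundary of a ball is a null set, so the proof of Lemma~\ref{lem:marginal} applies with the integrals taken over $\mathbb{R}^d$. Theorems~\ref{thm:support} and~\ref{thm:winner} use only that lemma and the fact that $L$ is nonempty and compact.
\end{proof}

\end{document}
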